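# The limits of local structure in predicting phase transitions in queuing networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barankai, Fekete and Vattay found that the critical traffic load of a random walk queuing network depends on more than its degree sequence, and they corrected the degree formula by a local term. We determine what such corrections can achieve in the worst case. We assume homogeneous loading and a fixed absorption probability $0<\mu<1$. We consider simple connected graphs with at most $N$ nodes and minimum degree at least $\delta$, and put $n=N/\delta$. The critical loads of two graphs with the same degree sequence can differ by a factor of order $n$. If the graphs agree in the radius-$r$ neighborhood of every node, degrees included, and $r\ge1$ is fixed, the largest possible factor is $\Theta\big(\sqrt n\,e^{-\sqrt{\gamma r\ln n}}\big)$, where $\cosh\gamma=1/(1-\mu)$. Thus the first correction halves the exponent of $n$, and no correction of fixed order lowers it further. The factor becomes bounded at radius $(1+o(1))\ln n/(2\gamma)$. For fixed $r$, the exponent remains $1/2$ under any fixed positive bound on the mixing rate, even for graphs containing 99% of all possible edges.

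## I. Introduction

A network of queues carries traffic freely up to a critical load, above which some queue grows without bound. This transition has been observed in many models of communication networks [1, 2]. A natural problem is to predict its location from structural data that are easy to collect.

De Martino *et al.* [3] modeled the transport by a random walk and obtained a mean field critical load that depends only on the degrees. Barankai, Fekete and Vattay [4] recognized this formula as the zeroth order of an expansion. Their first order formula is

$$\frac1{p_c}\simeq1+\max_i\left\{\frac{(1-\mu)^2}{\mu}\frac{d_i}{\bar d}+(1-\mu)\frac{d_i}{h_i}\right\}.\tag{1}$$

Here $\mu$ is the absorption probability, $\bar d$ is the mean degree, and $h_i$ is the harmonic mean of the degrees of the neighbors of node $i$. The term of order $r$ uses the network within distance $r$ of a node. On the basis of a spectral argument and computations on random graphs, they suggested that the error is small when the mixing rate is small or the edge density is large.

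The loads in this model are proportional to PageRank, for which several rigorous results are known. On undirected graphs, suitably normalized PageRank is at most the degree [5]. The zeroth order approximation is asymptotically correct in total variation if the degrees are comparable and the mixing rate tends to zero [6]. The local weak limit of a graph sequence determines the PageRank distribution at a typical node [7], and truncation at logarithmic order approximates every entry [8]. There are also lower bounds on the number of queries needed to estimate PageRank [9, 10].

The closest work is that of Stamm *et al.* [11], who rewire a graph while keeping its neighborhood trees up to a given depth. They show that this preserves the first iterates of the power method, and they deduce an upper bound on the change in PageRank. We are not aware of an earlier sharp bound for the most loaded node, which is the node that sets the critical load.

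In this paper we ask how much the critical load can vary when the radius-$r$ neighborhoods of *all* nodes are prescribed. Let $\Gamma_r$ be the largest possible ratio among simple connected graphs with at most $N$ nodes and minimum degree at least $\delta$, and let $n=N/\delta$. For homogeneous loading and fixed $\mu$ we prove

$$\Gamma_0=\Theta(n),\qquad \ln\Gamma_r=\tfrac12\ln n-\sqrt{\gamma r\ln n}+O(r)\quad(r\ge1),$$

where $\cosh\gamma=1/(1-\mu)$. The lower bound applies to every formula built from these neighborhoods, however much computation it uses. We also find the radius at which $\Gamma_r$ becomes bounded and, for fixed $r$, the effect of a fixed bound on the mixing rate.

Some of our tools are standard. The upper bound uses Chebyshev approximation, as in [12, 13], and we divide loads by degrees as in [5]. Trees of biregular layers with geometrically growing degrees were used for locality lower bounds in [14]. Our main new ingredient is a cascade whose stages amplify the load together in one wiring and separately in another, locally identical wiring.

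Section II defines the model. Section III proves the upper bounds and Sec. IV gives the construction. The theorems are deduced in Sec. V, and Sec. VI concludes. Two longer verifications are in the Appendices.

## II. The model

We use the homogeneous model of [4]. Every node of a simple connected graph holds a queue and receives a new particle with probability $p$ in each time step. Every nonempty queue releases one particle per step. That particle is absorbed with probability $\mu\in(0,1)$ and otherwise moves to a uniformly chosen neighbor.

Let $A$ and $D$ be the adjacency and degree matrices, and put $\alpha=1-\mu$ and $W=AD^{-1}$. By the balance equation, queue $i$ is busy with probability $px_i$ in the free phase, where

$$x=(I-\alpha W)^{-1}\mathbf 1=\sum_{t\ge0}\alpha^tW^t\mathbf 1 .\tag{2}$$

We call $x_i$ the *load* of node $i$. As in [4], the critical loading probability is $p_c=1/L$, where $L=\max_ix_i$. The *mixing rate* is the largest absolute value of an eigenvalue of $W$ other than the simple eigenvalue 1.

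The vector $u=D^{-1}x$ solves $\Lambda u=\mathbf 1$, where $\Lambda=D-\alpha A$. On any graph without isolated nodes, $\Lambda^{-1}$ has nonnegative entries. This gives the comparison principle

$$\Lambda f\ge\Lambda f'\quad\Longrightarrow\quad f\ge f'.\tag{3}$$

The mean load is $1/\mu$. If there are at most $N$ nodes and all degrees are at least $\delta$, comparison with a constant gives $u\le1/(\mu\delta)$. Hence, with $n=N/\delta$,

$$1/\mu\le L\le n/\mu.\tag{4}$$

The *$r$-view* of a node is the rooted subgraph induced by the nodes within distance $r$ of it, each marked with its degree in the whole graph. Two graphs are *$r$-equivalent* if some bijection between their nodes preserves $r$-views up to isomorphism. Thus 0-equivalent graphs have the same degree sequence, and Eq. (1) gives the same value on 1-equivalent graphs.

For positive integers $N,\delta$ with $n=N/\delta\ge2$, define

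$$\Gamma_r=\max\frac{p_c(G)}{p_c(G')}.$$

The maximum is over $r$-equivalent simple connected graphs with at most $N$ nodes and minimum degree at least $\delta$. We write $\Gamma_r^\lambda$ when both graphs must also have mixing rate at most $\lambda$.

For lower bounds it suffices to construct graphs with at most $n$ nodes. Indeed, replace each node by $\delta$ copies and each edge by a complete bipartite graph. This multiplies the size and the degrees by $\delta$, preserves loads and $r$-equivalence, and adds only zeros to the spectrum of $W$.

The letters $c$ and $C$ denote positive constants that depend only on $\mu$, unless stated otherwise.

## III. Local bounds in arbitrary networks

Consider a graph with at most $N$ nodes, minimum degree at least $\delta$, and mixing rate at most $\lambda\in(0,1]$. Constants in this section may depend on $\lambda$. Define $\gamma_\lambda>0$ and $\rho_\lambda$ by

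$$\cosh\gamma_\lambda=\frac1{\alpha\lambda},\qquad\rho_\lambda=e^{-\gamma_\lambda}.$$

The value $\lambda=1$ imposes no restriction, and we then omit $\lambda$ from the notation. In particular,

$$\tfrac\alpha2(\rho+\rho^{-1})=1,\qquad\rho\le\alpha.\tag{5}$$

The entry $(W^t\mathbf 1)_i$ is the sum of $1/(d_{j_1}\cdots d_{j_t})$ over all walks $i,j_1,\dots,j_t$. It is therefore determined by the $t$-view of $i$. For $r\ge1$, the number

$$\kappa_r=\max_{1\le t\le r}\|W^t\mathbf 1\|_\infty\ge1$$

is consequently the same on $r$-equivalent graphs. Note that $\kappa_1=\max_id_i/h_i$ comes from the correction term in Eq. (1).

The matrix $W$ is self-adjoint for the norm $\|y\|^2=\sum_jy_j^2/d_j$. We have $\|\mathbf 1\|^2\le n$, and the Cauchy–Schwarz inequality gives

$$|(Wy)_i|=\Big|\sum_{j\sim i}y_j/d_j\Big|\le\sqrt{\kappa_1}\,\|y\|.\tag{6}$$

On $[-\lambda,\lambda]$, the Poisson kernel gives the Chebyshev expansion

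$$\frac1{1-\alpha z}=\frac1{\sqrt{1-\alpha^2\lambda^2}}\Big(1+2\sum_{t\ge1}\rho_\lambda^t\,T_t(z/\lambda)\Big).$$

For $R\ge1$, let $\sigma_R$ be the sum of the terms of degree at most $R-2$, with $\sigma_1=0$. Put

$$q_R(z)=\frac{1-\alpha(1-z)\sigma_R(z)}{\mu},\qquad P_R(z)=1+\alpha z\,q_R(z).$$

Replacing $\sigma_R$ by $1/(1-\alpha z)$ would turn $q_R$ into $1/(1-\alpha z)$. Hence $q_R$ approximates this function within $C\rho_\lambda^R$ on $[-\lambda,\lambda]$, and it is exact at $z=1$. Since $x=\mathbf 1+\alpha W(I-\alpha W)^{-1}\mathbf 1$, Eq. (6) yields

$$\|x-P_R(W)\mathbf 1\|_\infty\le C\sqrt{n\kappa_1}\,\rho_\lambda^R.\tag{7}$$

The polynomial $P_R$ has degree at most $R$. By the Chebyshev recurrence, the absolute values of the coefficients of $T_t$ sum to at most $3^t$. Those of $P_R$ therefore sum to at most $C(3/\lambda)^R$. Moreover, $W$ has nonnegative entries, so $\|W^t\mathbf 1\|_\infty\le\kappa_r^k$ for $t\le kr$. Taking $R=kr$ and $Y=(3/\lambda)^r\kappa_r$, we obtain

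$$L/Y\le C\big(Y^{k-1}+\sqrt{n/Y}\,\rho_\lambda^{kr}\big)\qquad(k\ge1).$$

To choose $k$, define

$$\beta_k=(n\rho_\lambda^{2kr})^{1/(2k+1)},\qquad\Phi_r^\lambda=\max_{k\ge0}\beta_k^k.\tag{8}$$

Since $\beta_k\to\rho_\lambda^r<1$, there is a least $k\ge1$ with $\beta_k\le Y$. For this $k$ we have $Y^{k-1}\le\beta_{k-1}^{k-1}$ and $\sqrt{n/Y}\rho_\lambda^{kr}\le\beta_k^k$. Together with the lower bound that follows from Eq. (2), this proves

$$\alpha^r\kappa_r\le\frac1{p_c}\le C(3/\lambda)^r\,\kappa_r\,\Phi_r^\lambda.\tag{9}$$

It remains to evaluate $\Phi_r^\lambda$. With $z=2k+1$ and $\eta=\gamma_\lambda r$,

$$k\ln\beta_k=\tfrac12\ln n+\eta-\frac{\ln n+\eta}{2z}-\frac{\eta z}2 .$$

The maximum over real $z\ge1$ is $\frac12\ln n+\eta-\sqrt{\eta(\ln n+\eta)}$. Rounding the maximizer up to an odd integer costs at most $\eta$. Therefore

$$\Big|\ln\Phi_r^\lambda-\tfrac12\ln n+\sqrt{\gamma_\lambda r\ln n}\Big|\le\gamma_\lambda r.\tag{10}$$

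## IV. Congestion in locally identical networks

We now build two networks from the same parts. The parts are arranged in $k$ stages, and each stage can multiply the load by about $B$. Each part is $r$ layers thick, so a node above it cannot see whether it is fed from below. In one network the fed parts are stacked. In the other, every fed part is grouped with many unfed ones.

### A. Building blocks

Fix integers $r,k\ge1$, put $\epsilon=\mu\rho/2$, and take a real number $B\ge B_*=64/(\mu\epsilon)$. Let $Q$ be the least power of two with $Q\ge8B/(\mu\epsilon)$. Then $B\le Q\le CB$ and $4Q\le B^2$.

Put $a_s=(\rho^r/B)^{s-1}$. For $1\le s\le k$ and $1\le\ell\le r$, let $b_{s,\ell}$ be the least power of two with

$$b_{s,\ell}\ge B\rho^{-\ell}/a_s=B^s\rho^{-(s-1)r-\ell}.\tag{11}$$

Set $m_s=b_{k,r}^2Q^{s-k}$ and $w_{s,\ell}=m_s/b_{s,\ell}$.

For $s<k$ we have $b_{k,r}\ge B^{k-s}b_{s,r}/2$. As $B^2\ge4Q$, it follows that $m_s\ge b_{s,r}^2$ for all $s$. Thus $w_{s,\ell}$ is a divisor of $m_s$ and is at least $\sqrt{m_s}$. The same two statements hold for $w_{s+1,1}=Qm_s/b_{s+1,1}$, because $b_{s+1,1}\ge B^2\ge Q$.

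Let $w,w'\ge\sqrt m$ be divisors of $m$. A *link* with $m$ edges between numbered sets of sizes $w$ and $w'$ is the following simple biregular bipartite graph. If $w\ne w'$, join $\lfloor tw/m\rfloor$ to $t\bmod w'$ for $0\le t<m$. If $w=w'$, join each $t$ to $t,\dots,t+m/w-1$ modulo $w$. The latter graph is connected when $m/w\ge2$.

A *module* of stage $s$ consists of $r$ layers, of sizes $w_{s,1},\dots,w_{s,r}$. Consecutive layers are joined by links with $m_s$ edges. The lower end is completed in one of two ways.

- In a *dead* module, layer 1 is linked by $m_s$ edges to a new set of $w_{s,1}$ nodes, its *floor*.
- In a *live* module of stage 1, each node of layer 1 receives $b_{1,1}$ leaves. A live module of stage $s\ge2$ instead has $Q$ modules of stage $s-1$ as *children*. Layer $r$ of each child is linked by $m_{s-1}$ edges to layer 1 of the parent.

A module with no parent is a *root*. Its layer $r$ is linked by $m_s$ edges to a new set of $w_{s,r}$ nodes, its *lid*.

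Finally, a *crown* consists of $Q$ lids of size $w_{k,r}=b_{k,r}$ and one node, the *hub*, adjacent to all their nodes. A crown has $Q$ children of stage $k$. Layer $r$ of each child is linked by $m_k$ edges to its own lid of the crown.

In all cases, a node in layer $\ell$ of a stage-$s$ module has $b_{s,\ell}$ neighbors below it and $b_{s,\ell}$ above it.

### B. The two networks

Take $Q$ crowns and the following modules.

| Kind | Stages | Number at stage $s$ |
|---|---|---|
| live, not a root | $1\le s\le k$ | $Q^{k+1-s}$ |
| dead, not a root | $1\le s\le k$ | $(Q-1)Q^{k+1-s}$ |
| live root | $2\le s\le k$ | $(Q-1)Q^{k+1-s}$ |

Exactly $Q^{k+1-s}$ parents need children of stage $s$, and $Q^{k+2-s}$ children are available. We assign them in two ways.

- In $H_-$, every parent receives one live child and $Q-1$ dead children.
- In $H_+$, one distinguished crown and every live non-root module of stage at least 2 receive only live children. All other parents receive only dead children.

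There are at most $2Q^{k+2-s}$ modules of stage $s$. By Eq. (11), their $\ell$th layers contain at most $2Q^2m_k\rho^{(s-1)r+\ell}/B$ nodes in total. These bounds form a geometric series. Each floor or lid is as large as the adjacent layer, and there are $Q^km_1=Qm_k$ leaves. The number of nodes is therefore at most

$$CQm_k\le C_0B^{2k+1}\rho^{-2kr},\tag{12}$$

where $C_0\ge1$ depends only on $\mu$.

Every node has an upward path to a hub or to the lid of a root, and the link to such a lid is connected. Thus each graph has one component for each crown or root, $Q^k$ in all.

To connect them, attach a path of $2r+1$ new nodes to each hub and to the first node of the lid of each root. Join the far ends of these paths into one path, in the same order in both graphs. Call the resulting connected graphs $G_-$ and $G_+$. Since $Q^k=Qm_k/m_1$ and $m_1\ge\rho^{-2r}$, Eq. (12) still holds after increasing $C_0$.

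### C. Equality of the views

Consider $H_\pm$ first. Let $X$ be a crown, or a module together with its floor or leaves and, if it is a root, its lid. Let $\mathcal N(X)$ consist of $X$ and the $r$ layers of its children, its siblings and its parent. A parent that is a crown is included whole.

The $r$ layers of any two modules of the same stage are identical, degrees included. Hence the degree-marked subgraphs induced on $\mathcal N(X)$ in $H_-$ and $H_+$ are isomorphic, by a map that fixes $X$.

An edge leaving $\mathcal N(X)$ goes down from layer 1 of a child or sibling, or up from layer $r$ of the parent. A path from $X$ enters children and siblings at layer $r$, and enters a parent module at layer 1. It therefore needs at least $r+1$ steps to leave $\mathcal N(X)$. So each node has the same $r$-view in $H_-$ and $H_+$.

Now consider $G_\pm$. A new node at distance more than $r$ from the old nodes sees only new nodes, which are wired identically in both graphs. No other node sees the far end of an attached path. For those nodes the preceding argument applies, with the first $2r$ nodes of each path counted as part of its crown or root. Thus $G_-$ and $G_+$ are $r$-equivalent.

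### D. The critical loads

In $H_+$, define $v$ on the component of the distinguished crown as follows. Put $v=1$ on leaves, $v=\rho^{(s-1)r+\ell}$ on layer $\ell$ of stage $s$, and $v=\rho^{kr+1}$ on the lids. Put $v=0$ on the hub and on all other components.

By Eq. (5), $\Lambda v$ vanishes on the module layers of this component. It equals $1-\alpha\rho$ on the leaves. On the lids it equals $(b_{k,r}+1)\rho^{kr+1}-\alpha b_{k,r}\rho^{kr}\le1$. Wherever $v=0$, it is nonpositive. At the distinguished hub $o$ we can apply Eq. (11), and so

$$0\le v\le\mathbf 1,\qquad\Lambda v\le\mathbf 1,\qquad\sum_{j\sim o}v_j=Qb_{k,r}\rho^{kr+1}\ge\rho B^{k+1}.\tag{13}$$

The connecting paths are attached where $v=0$, so Eq. (13) also holds in $G_+$ after extending $v$ by zero. By Eq. (3), $u\ge v$. Hence

$$L(G_+)\ge x_o=1+\alpha\sum_{j\sim o}u_j\ge cB^{k+1}.$$

For $H_-$, Appendix A gives a positive function $f$, constant on each layer, floor and lid and on the leaves of each module, such that at every node

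$$(\Lambda f)_i\ge\frac cr\,d_if_i,\qquad c\le d_if_i\le CB.\tag{14}$$

Let $u$ be the solution on $G_-$. We have $u\le1/\mu$, and each old node has at most one new neighbor. The restriction of $u$ to $H_-$ therefore satisfies $\Lambda_{H_-}u\le1+\alpha/\mu=1/\mu$. Equations (3) and (14) give $u\le Crf$ on the old nodes. The new nodes have degree at most 3, so their loads are at most $3/\mu$. Consequently $L(G_-)\le CrB$, and

$$\frac{p_c(G_-)}{p_c(G_+)}\ge\frac{cB^k}{r}.\tag{15}$$

## V. Discussion

### A. Zeroth order

Let $m\ge2$, and attach one leaf to every node of $K_{m,m}$. The nodes form two symmetry classes of equal size. Since the mean load is $1/\mu$, this graph has $L\le2/\mu$.

Let $o$ be a node on one side. Let $y_1,\dots,y_m$ be the nodes of the other side, with leaves $y'_1,\dots,y'_m$. For each $j<m$, replace the edges $oy_j$ and $y_{j+1}y'_{j+1}$ by $oy'_{j+1}$ and $y_jy_{j+1}$. The new graph is connected and has the same degrees. Now $o$ has $m$ leaves, so $L\ge\alpha m$.

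Take $m=\lfloor n/4\rfloor$ when $n\ge8$, and use $\Gamma_0\ge1$ otherwise. Together with Eq. (4), this proves the following.

**Theorem 1.** *For fixed $\mu\in(0,1)$ and all $n\ge2$, we have $cn\le\Gamma_0\le n$.*

### B. Corrections of finite order

Let $r\ge1$. Equation (9) gives $\Gamma_r\le C(3/\alpha)^r\Phi_r$. We claim that also $\Gamma_r\ge c\,\Phi_r/r$.

Let $k$ attain the maximum in Eq. (8). The claim is trivial if $k=0$. Otherwise put $B=\beta_kC_0^{-1/(2k+1)}$. If $B\ge B_*$, the graphs $G_\pm$ have at most $n$ nodes by Eq. (12). Since $B^k\ge\Phi_r/\sqrt{C_0}$, the claim follows from Eq. (15).

If $B<B_*$, then $\beta_k\le C$. Combining $k\ln\beta_k\ge(k-1)\ln\beta_{k-1}$ with the identity

$$(2k-1)\ln\beta_{k-1}=(2k+1)\ln\beta_k+2\gamma r$$

gives $\ln\beta_k\ge2(k-1)\gamma r$. Hence $k\le C$ and $\Phi_r\le C$, and the claim follows from $\Gamma_r\ge1$.

Equation (10) now gives our main result.

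**Theorem 2.** *Fix $\mu\in(0,1)$, and let $\gamma=\operatorname{arcosh}\frac1{1-\mu}$. For all $n\ge2$ and $r\ge1$,*

$$\Big|\ln\Gamma_r-\tfrac12\ln n+\sqrt{\gamma r\ln n}\Big|\le Cr.$$

*In particular, $\Gamma_r=\Theta\big(\sqrt n\,e^{-\sqrt{\gamma r\ln n}}\big)$ for every fixed $r\ge1$.*

Any formula that depends only on the $r$-views must err by a factor of at least $\sqrt{\Gamma_r}$ on one graph of an extremal pair. If it never overestimates $p_c$, it must underestimate $p_c$ by a factor of at least $\Gamma_r$ on some graph.

The harmonic mean term of [4] is optimal in this sense. By Eq. (9), the single number $\max_id_i/h_i$ confines $p_c$ to an interval whose endpoints have ratio $O(\Gamma_1)$. In the worst case, knowing all 1-views improves this ratio by at most a constant factor. Knowing all views of a larger fixed radius improves it only by a factor $n^{o(1)}$.

### C. Corrections of high order

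Two $r$-equivalent graphs have the same $\kappa_1$ and the same largest entry of $P_r(W)\mathbf 1$. By Eq. (7), their maximal loads differ by at most $C\sqrt{n\kappa_1}\rho^r$. Moreover, $\sqrt{\kappa_1}\le\kappa_1\le L/\alpha$ in either graph.

For a lower bound, use Eq. (15) with $k=1$ and $B=\beta_1C_0^{-1/3}$. If this $B$ is less than $B_*$, use $\Gamma_r\ge1$ instead. We obtain the following.

**Theorem 3.** *For fixed $\mu\in(0,1)$ and all $n\ge2$ and $r\ge1$,*

$$\frac cr\,(ne^{-2\gamma r})^{1/3}\le\Gamma_r\le1+C(ne^{-2\gamma r})^{1/2}.$$

*Hence, as $n\to\infty$, the least radius at which $\Gamma_r$ falls below any given constant greater than 1 is $\ln n/(2\gamma)+O(\ln\ln n)$.*

For comparison, direct truncation of Eq. (2) is guaranteed to work at order about $\ln N/\ln(1/\alpha)$ [8]. For small $\mu$ its coefficient is about $1/\mu$, whereas $1/(2\gamma)$ is about $1/\sqrt{8\mu}$.

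### D. Dense networks with small mixing rate

Theorems 1 and 2 give one precise sense in which density helps. For fixed $r$, the ratio $\Gamma_r$ stays bounded exactly when $\delta$ is at least a constant fraction of $N$. A large number of edges and a small fixed mixing rate are much weaker conditions.

Fix $r\ge1$ and $0<\theta<\lambda<1$, and let constants depend on these parameters too. Equation (9) gives $\Gamma_r^\lambda\le C\Phi_r^\lambda$.

In the other direction, Appendix B constructs, for all $k\ge1$ and all $B$ above a constant, two $r$-equivalent connected graphs with these properties:

- They have at most $CB^{2k+1}\rho_\theta^{-2kr}$ nodes.
- Their mixing rates are at most $\lambda$.
- They contain at least 99% of all possible edges, also after each node is replaced by $\delta$ copies.
- Their critical loads have ratio at least $cB^k$.

The choice of $k$ and $B$ in Sec. V B then gives $\Gamma_r^\lambda\ge c\,\Phi_r^\theta$ for large $n$. Apply Eq. (10), let $n\to\infty$, and then let $\theta\uparrow\lambda$. This proves the last theorem.

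**Theorem 4.** *Fix $\mu,\lambda\in(0,1)$ and $r\ge1$, and let $\gamma_\lambda=\operatorname{arcosh}\frac1{(1-\mu)\lambda}$. As $n\to\infty$,*

$$\ln\Gamma_r^\lambda=\tfrac12\ln n-(1+o(1))\sqrt{\gamma_\lambda r\ln n}.$$

*The same holds if both graphs must contain at least 99% of all possible edges.*

To this order, a bound on the mixing rate acts as additional absorption: it replaces $1-\mu$ by $(1-\mu)\lambda$. The accuracy observed in [4] on random graphs therefore cannot be guaranteed by edge density and a fixed bound on the mixing rate alone.

## VI. Conclusion

We determined, in the worst case, how well local structure predicts the congestion transition of the homogeneous random walk model at fixed absorption. The degree sequence leaves a factor of order $n=N/\delta$ undetermined. The harmonic mean term of Barankai, Fekete and Vattay reduces this to $n^{1/2-o(1)}$, and no correction of fixed order lowers the exponent further. For each fixed order, our upper and lower bounds agree up to a constant.

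These results do not describe typical random graphs. They also leave one range unresolved. When $r$ is proportional to $\ln n$ and below the threshold of Theorem 3, the term $O(r)$ in Theorem 2 affects the exponent of $n$, and we have not determined that exponent.

## Appendix A

We construct the function $f$ of Eq. (14). For $0\le\ell\le r+1$, put

$$g(\ell)=(1+\epsilon\ell/r)\rho^\ell .$$

Since $2\epsilon\le\mu\le1-\rho$, we have $\rho^\ell\le g(\ell)\le2\rho^\ell$ and $g(\ell+1)\le(1-\epsilon)g(\ell)$. Equation (5) gives, for $1\le\ell\le r$,

$$g(\ell)-\frac\alpha2\big(g(\ell-1)+g(\ell+1)\big)=\frac{\epsilon\alpha(\rho^{-1}-\rho)}{2r}\rho^\ell\ge\frac cr\,g(\ell).\tag{A1}$$

Define the decreasing profiles

$$\varphi_s(\ell)=a_s\Big(g(\ell)+\frac{g(r)}\mu\Big),\qquad\psi_s(\ell)=\frac{\epsilon a_s}{4B}\,g(\ell)+\varphi_{s+1}(1).$$

A live module of stage $s$ uses $\phi=\varphi_s$, and a dead one uses $\phi=\psi_s$. Set $f=\phi(\ell)$ on its layer $\ell$. Set $f=\phi(0)$ on its floor or leaves, and $f=\phi(r+1)$ on the lid linked to it, whenever these exist. On hubs, set $f=\varphi_{k+1}(1)$.

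We need two inequalities between consecutive stages. Recall that $a_{s+1}=a_s\rho^r/B$. First, $\varphi_{s+1}(1)\le2a_{s+1}/\mu\le a_sg(r)/\mu$. With the definition of $\psi_s$, this gives

$$\varphi_{s+1}(1)\le\min\{\varphi_s(r+1),\psi_s(r+1)\}.\tag{A2}$$

Second, $\varphi_s(r)/Q\le4Ba_{s+1}/(\mu Q)\le\epsilon a_{s+1}/2$ and $\epsilon a_sg(r)/(4B)\le\epsilon a_{s+1}/2$. Hence

$$\frac{\varphi_s(r)}Q+\psi_s(r)\le\varphi_{s+1}(1)+\epsilon a_{s+1}\le\varphi_{s+1}(0).\tag{A3}$$

The quantity $(\Lambda f)_i/d_i$ equals $f_i$ minus $\alpha$ times the average of $f$ over the neighbors of $i$. We bound it in four cases.

*Module layers.* At a node of layer $\ell$, the average over the upper neighbors is at most $\phi(\ell+1)$. When those neighbors lie in a parent module, this is Eq. (A2). The average over the lower neighbors is at most $\phi(\ell-1)$. When they lie in children, this follows from Eq. (A3), because the node has equally many neighbors in each child and exactly one child is live. Each profile has the form $\phi=Ug+U'$ with $U,U'>0$. Equation (A1) therefore gives

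$$(\Lambda f)_i/d_i\ge(c/r)Ug(\ell)+\mu U'\ge(c/r)f_i,$$

after decreasing $c$ if necessary.

*Floors and leaves.* All neighbors have smaller values, so $(\Lambda f)_i/d_i\ge\mu f_i$.

*Lids.* By Eq. (A2), all neighbors have values at most $\phi(r)$. Both profiles satisfy $Ug(r)\le\mu U'$. For $\varphi_s$ this is an equality. For $\psi_s$ it follows from $\epsilon a_{s+1}/2\le\mu\rho a_{s+1}\le\mu\varphi_{s+1}(1)$. Thus

$$(\Lambda f)_i/d_i\ge\phi(r+1)-\alpha\phi(r)\ge Ug(r+1)+\mu^2U'\ge\mu^2f_i .$$

*Hubs.* Here $f_i\ge\rho a_{k+1}$. By Eq. (A3), the average over the neighbors is at most $f_i+\epsilon a_{k+1}\le(1+\mu/2)f_i$. Hence $(\Lambda f)_i/d_i\ge\mu f_i/2$.

This proves the first part of Eq. (14). For the second part, both profiles satisfy

$$\frac{\epsilon}{4B}\,a_s\rho^\ell\le\phi(\ell)\le Ca_s\rho^\ell\qquad(0\le\ell\le r+1).$$

On layers, floors and lids, the corresponding degree is within a constant factor of $B\rho^{-\ell}/a_s$. On leaves, $d_i=1$ and $1\le f_i\le2/\mu$. On hubs, $Q\le d_ia_{k+1}\le2Q$ and $\rho\le f_i/a_{k+1}\le2/\mu$. In every case $c\le d_if_i\le CB$.

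## Appendix B

We construct the graphs used in Sec. V D. Build $H_\pm$ as in Sec. IV, with $\alpha\theta$ in place of $\alpha$. This replaces $\mu$ by $1-\alpha\theta$ and $\rho$ by $\rho_\theta$ in the construction. Below, $\alpha$ and $\mu$ keep their original meanings, and $d$ denotes degrees in $H_\pm$.

A *cell* is a module layer, a floor, a lid, the set of leaves of one module, or a single hub. All nodes of a cell $S$ have the same degree $d_S$ and the same value $f_S$. Put $y_S=d_Sf_S$. After rescaling $f$, Eq. (14) becomes

$$d_Sf_S-\alpha\theta\sum_{j\sim i}f_j\ge c_1y_S\quad(i\in S),\qquad1\le y_S\le C_1B,\tag{B1}$$

where the sum is taken in $H_-$.

Let $\omega_S=\max(|S|,d_S)$ and $\Omega=\sum_S\omega_S$. Except at hubs, $d_S\le2|S|$, and different hubs have disjoint neighborhoods. Thus $\Omega$ is at most three times the number of nodes. For each cell there are at least $Q$ cells with its size and degree, so $B\omega_S\le\Omega$.

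Let $Z$ be a large integer depending only on $\mu,\theta,\lambda,r$. Make the following additions to both graphs.

1. Add a clique $K$ of size $Z^{2r+1}\Omega$.
2. For every cell $S$, add sets $S_1,\dots,S_{2r}$ with $|S_j|=Z^j\omega_S$. Join consecutive sets completely, and join $S_{2r}$ completely to $K$.
3. Put $e_S=\lceil d_S/\theta\rceil-d_S$, so that $1\le e_S\le d_S/\theta$. Join the $t$th node of $S$ to nodes $t,\dots,t+e_S-1$ of $S_1$.

The resulting graphs $\tilde G_\pm$ are connected. We write $\tilde d$ and $\tilde\Lambda=\tilde D-\alpha\tilde A$ for their degrees and operators. A node of $S_j$ has degree at least $Z|S_j|$, and a node of $S_1$ has at most $\min(e_S,|S|)$ old neighbors.

*Size and density.* At most $2|K|/Z$ nodes lie outside $K$. Equation (12) therefore gives the required size bound. For large $Z$, the clique alone supplies 99% of all possible edges, before or after copying the nodes.

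*Views.* Nodes of $K$, and nodes of $S_j$ with $j>r$, see only new nodes, which are wired identically in both graphs. No other node sees $K$. For those nodes the argument of Sec. IV C applies, with $S_1,\dots,S_{2r}$ counted as part of $S$. Indeed, these sets touch no other cell, and their wiring depends only on $|S|$ and $d_S$. Hence $\tilde G_\pm$ are $r$-equivalent.

*Mixing rate.* Split $\tilde D^{-1/2}\tilde A\tilde D^{-1/2}$ into blocks by level. The old nodes form level 0, the sets $S_j$ form level $j$, and $K$ forms level $2r+1$.

At each new node, at most a fraction $1/Z$ of the edges go to the preceding level. By Cauchy–Schwarz over these edges, each block between consecutive levels has norm at most $Z^{-1/2}$. Similarly, the old block has norm at most $\theta$, since $d_i\le\theta\tilde d_i$. The clique block is $(\mathbf 1\mathbf 1^T-I)/\tilde d_K$, where $\tilde d_K\ge Z$ is the common degree in $K$. All other blocks vanish.

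The matrix thus differs from a positive semidefinite matrix of rank one by at most $\theta+3Z^{-1/2}\le\lambda$ in norm. By Weyl's inequality, every eigenvalue except the largest lies in $[-\lambda,\lambda]$.

*Load of $\tilde G_+$.* Extend the function $v$ of Eq. (13) by zero. On old nodes $\tilde d_i\le d_i/\theta+1$, so $\tilde\Lambda v\le1/\theta+1$ everywhere. Equation (3) gives $\tilde u\ge\theta v/2$. Hence $L(\tilde G_+)\ge cB^{k+1}$.

*Load of $\tilde G_-$.* Extend $f$ by

$$f_i=\frac{2y_S}{\theta\tilde d_i}\quad\text{on }S_1,\dots,S_{2r-1},\qquad f_i=\frac B{|K|}\quad\text{on }S_{2r}\text{ and }K.$$

The sum of $f$ over any one set $S_j$ is at most $2y_S/(\theta Z)$. For $j<2r$ this follows from $\tilde d_i\ge Z|S_j|$. For $j=2r$ it follows from $B\omega_S\le\Omega$. The old neighbors of a node in $S_1$ contribute at most $e_Sf_S\le y_S/\theta$. Nodes of $S_{2r}$ and $K$ have degrees between $|K|$ and $2|K|$. Together with Eq. (B1), these facts give

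$$(\tilde\Lambda f)_i\ge\begin{cases}(c_1-2/Z)\,y_S/\theta,&i\in S,\\(1-4/Z)\,y_S/\theta,&i\in S_j,\ j<2r,\\\big(\mu-2C_1/(\theta Z)\big)B,&i\in S_{2r}\cup K.\end{cases}$$

For large $Z$, all three bounds exceed a positive constant, so $\tilde u\le Cf$. Since $\tilde d_if_i\le CB$ everywhere, $L(\tilde G_-)\le CB$. The two critical loads therefore have ratio at least $cB^k$, as required.
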